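\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\Large\textbf{On the edge weights disclosed by the motif adjacency matrix under weighted stochastic block models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher-order spectral clustering replaces a weighted network by its \emph{weighted motif adjacency matrix}, whose entries are sums of edge weights. It has been suggested that this aggregation shields the individual edges. We ask which weights can be computed back from the matrix, and we answer the question for clique motifs of every size under weighted stochastic block models with positive connection probabilities. The fraction of disclosed weights between two communities is given by an explicit variational formula, and the overall fraction always leaves zero by a jump. For triangles and one community, it jumps from $0$ to about $0.883$ at $np^2\approx2.754$. For two well-separated communities, the weights within communities are disclosed first, and those between communities follow at a second, continuous transition. For triangles we also find the sharp threshold at which every weight entering the matrix is disclosed. Unlike the rank of the underlying linear system, the disclosed fraction is not determined by the local limit of the network, and the main step of the proof is a global argument.
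\end{abstract}

\section{Introduction}
\label{sec:intro}
Small subgraphs, or motifs, are widely used to describe networks and to find their communities. A common device is the motif adjacency matrix, which records for each pair of nodes the motifs containing both \citep{benson2016,tsourakakis2017}. \citet{guo2022} introduced a version for weighted networks, in which each motif contributes the sum of its edge weights. They bounded the error of spectral clustering applied to this matrix under the \emph{weighted stochastic block model} (WSBM). They also remarked that its entries are summary statistics, and that it might therefore give the original edges some protection.

This remark raises a basic question about the matrix. \emph{Which edge weights does it determine?} Its support shows which edges lie in a motif, so the weights are what remains to be protected. Each nonzero entry mixes at least three of them, and no equation isolates a single weight. On the other hand, there are as many nonzero entries as there are weights entering them. The answer depends on how the motifs overlap across the whole network.

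In this paper we answer the question for clique motifs of any fixed size. These include the triangle, which \citet{guo2022} analyze, and the four-node clique, which appears in their experiments. The transition takes place when an edge lies in a bounded number of motifs on average. In that regime, Theorem \ref{thm:main} gives the limiting fraction of disclosed weights for every pair of communities, at every density where this limit does not jump. The first transition is always discontinuous (Corollaries \ref{cor:one} and \ref{cor:jump}), and community structure can create a second, continuous one (Corollary \ref{cor:two}). For triangles, Theorem \ref{thm:all} locates the point at which the last weight entering the matrix is disclosed. Recovery takes one pseudo-inverse and needs no knowledge of the model. In particular, throughout the range of densities covered by the clustering guarantee of \citet{guo2022}, with a fixed number of communities, the motif matrix discloses all but a vanishing fraction of the weights exactly.

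Subsection \ref{sec:related} describes earlier work. Section \ref{sec:framework} sets up the model and the recovery algorithm, and Section \ref{sec:theory} states the results. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss their scope and list open problems. All proofs are given in the Supplementary Material.

\subsection{Related works}
\label{sec:related}
Statistical analyses of motif adjacency matrices have concentrated on the recovery of communities \citep{paul2018,guo2022}. Disclosure through sums is an old topic in database privacy. The linear-algebraic criterion we use goes back to \citet{chin1982}, and \citet{dinur2003} reconstruct a database from noisy random sums. \citet{sealfon2016} studies the privacy of edge weights, and \citet{peng2025} release triangle-motif cuts under differential privacy. \citet{bresler2025} recover a random hypergraph from its projection to a graph. There the hyperedges are unknown, whereas here the motifs are visible and the weights are unknown. We know of no earlier work on inverting the weighted motif adjacency matrix.

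The closest mathematical results concern the rank of sparse random matrices. \citet{bls2011} computed ranks from local weak limits. \citet{linial2016} developed this method to find the homology threshold of random simplicial complexes, at which a giant ``shadow'' appears discontinuously. Our one-community threshold is their constant, which is also the threshold of random XORSAT \citep{dubois2002,pittel2016}. \citet{coja2019} obtained a general rank formula by counting frozen coordinates after a small random perturbation of the matrix. \citet{peled2026} found the analogous transition for graph rigidity, including a giant clique in the rigidity closure. In these models the equations are sampled directly. Ours are the cliques of a random graph, and they cannot be added independently of one another. For clique complexes at this density, \citet{kanazawa2022} proved a law of large numbers for the Betti numbers, and \citet{newman2021} described the homology when the density constant is small. Those results concern the signed boundary map and the dimension of its kernel. We need the coordinates on which the kernel of the unsigned map vanishes exactly. Remark \ref{rem:local} shows that the local limit does not determine them.

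At logarithmic densities, \citet{kahle2014} and \citet{hkp2021} proved the vanishing of cohomology by the method of \citet{garland1973}. Theorem \ref{thm:all} adapts their argument to the unsigned matrix and to block models. Lower spectral bounds for unsigned incidence matrices also appear as a tool in the work of \citet{tran2026} on fractional clique decompositions, where every edge must lie in a clique. Both of our thresholds occur while many edges still lie in none.

\section{Framework}
\label{sec:framework}
We write $[n]=\{1,\dots,n\}$, and $\binom R2$ for the set of pairs in a node set $R$. For a graph $G$ and a set $F$ of pairs, $G+F$ is the graph with these pairs added as edges. The pseudo-inverse of a matrix $L$ is $L^+$, and $\succeq$ is the positive semidefinite order. An event holds \emph{with high probability} (whp) if its probability tends to one.

The WSBM has $n$ nodes and a fixed number $K$ of communities. Node $i$ belongs to community $g_i$, and community $k$ has $n_k$ nodes, where $n_k/n\to\pi_k>0$. The connectivity matrix is
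\begin{equation}
\label{eq:B}
B=p_nQ,\qquad Q\in(0,1]^{K\times K}\ \text{fixed and symmetric},\qquad 0<p_n\le1.
\end{equation}
Each pair $ij$ is an edge of the graph $G=([n],E)$ independently with probability $B_{g_ig_j}$. The edges receive i.i.d.\ positive weights $w=(w_e)_{e\in E}$, which form the weighted adjacency matrix $W$. We write $E_{kl}$ for the set of edges of \emph{type} $(k,l)$, that is, with ends in communities $k$ and $l$, and $Q_{\min}$ for the smallest entry of $Q$. The main model of \citet{guo2022} has equal community sizes, $Q_{kk}=1$, and $Q_{kl}=1-\lambda$ for $k\ne l$. When $K=1$ we take $Q=1$.

Fix $r\ge3$ and put $b=\binom r2$. From now on a \emph{clique} has $r$ nodes, unless another size is stated. The weighted motif adjacency matrix has zero diagonal and entries
\begin{equation}
\label{eq:WM}
W^M_{ij}=\sum_{\text{cliques }R\,\ni\, i,j}\ \sum_{e\in\binom R2}w_e .
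\end{equation}
For $r=3$ this is (2.3) of \citet{guo2022}.

\begin{definition}
An edge $e$ is \emph{disclosed} if every positively weighted network on $[n]$ with the same matrix $W^M$ contains $e$ with weight $w_e$.
\end{definition}

Let $N$ be the $0$--$1$ incidence matrix of edges against cliques, and let $L=NN^\top$. The vector $y=(W^M_e)_{e\in E}$ equals $Lw$. The kernel of $L$ is
\begin{equation}
\label{eq:kernel}
\cZ(G)=\Big\{x\in\mathbb R^E:\ \sum_{e\in\binom R2}x_e=0\ \text{ for every clique }R\Big\}.
\end{equation}
Let $P$ be the orthogonal projection onto $\cZ(G)$, and put $h_e=h_e(G)=P_{ee}\in[0,1]$. The next lemma shows that $h_e$ measures how well $w_e$ is hidden.

\begin{algorithm}[htb]
\caption{Recovery of the disclosed weights}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE The matrix $W^M$ and the motif size $r$.
\ENSURE The disclosed edges and their weights.
\STATE List the cliques of the support graph $G^\circ$ of $W^M$, and form $L$ and $y$ for $G^\circ$.
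\STATE Compute $\hat w=L^+y$ and $P=I-L^+L$.
\STATE Return $\hat w_e$ for every edge with $P_{ee}=0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:basic}
Condition on $G$, and let $e\in E$.
\begin{itemize}
\item[(a)] The edge $e$ is disclosed if and only if $h_e=0$, that is, $x_e=0$ for all $x\in\cZ(G)$. Algorithm \ref{alg} returns exactly the disclosed weights.
\item[(b)] If $h_e>0$ and the weights have a density, then any estimator based on $(W^M,G)$ equals $w_e$ with probability zero.
\item[(c)] Suppose the weights have finite variance $\sigma^2$ and a density $\varphi$ that is absolutely continuous on $\mathbb R$, with $J=\int(\varphi')^2/\varphi<\infty$. Then the least mean squared error for estimating $w_e$ from $(W^M,G)$ lies between $h_e/J$ and $\sigma^2h_e$.
\end{itemize}
\end{lemma}

Thus disclosure depends only on the graph. It is also \emph{monotone}: if $G\subseteq G'$, then restriction maps $\cZ(G')$ into $\cZ(G)$, so an edge disclosed in $G$ is disclosed in $G'$.

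\section{Theoretical analysis}
\label{sec:theory}
\subsection{The fraction of disclosed weights}
The relevant density parameter is
\begin{equation}
d_n=\frac{n^{r-2}p_n^{\,b-1}}{(r-2)!},
\end{equation}
which is $np_n^2$ for triangles. For $k,l\in[K]$ and $\tau\in[K]^r$, put
\[
m_{kl}=\pi_k\pi_lQ_{kl},\qquad m(\tau)=\prod_{i}\pi_{\tau_i}\prod_{i<j}Q_{\tau_i\tau_j},\qquad
\kappa_{kl}=\sum_{\tau:\,\tau_1=k,\,\tau_2=l}\frac{m(\tau)}{m_{kl}}.
\]
An edge of type $(k,l)$ lies in about $d_n\kappa_{kl}$ cliques on average. Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme values of $\kappa_{kl}$. For $d>0$ and a symmetric matrix $a\in[0,1]^{K\times K}$, define
\begin{align}
\Lambda_{kl}(a)&=d\sum_{\tau:\,\tau_1=k,\,\tau_2=l}\frac{m(\tau)}{m_{kl}}\prod_{i<j,\ (i,j)\ne(1,2)}a_{\tau_i\tau_j},\\
\Phi(a)&=\sum_{k,l}m_{kl}\Big[(1-a_{kl})\big(1+\Lambda_{kl}(a)\big)+\frac{a_{kl}\Lambda_{kl}(a)}{b}\Big]-\frac db\sum_\tau m(\tau).
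\label{eq:Phi}
\end{align}
We call $a$ a \emph{fixed point} if $a_{kl}=1-e^{-\Lambda_{kl}(a)}$ for all $k,l$. Let $X_{kl}$ be the fraction of the edges in $E_{kl}$ that are disclosed.

\begin{theorem}
\label{thm:main}
Consider the WSBM (\ref{eq:B}) with $d_n\to d\in(0,\infty)$.
\begin{itemize}
\item[(a)] The maximum of $\Phi$ over the fixed points is attained at an entrywise largest maximizer $\rho(d)$. Each entry $\rho_{kl}(d)$ is nondecreasing in $d$.
\item[(b)] For every $\epsilon>0$ and all $k,l$, whp
\begin{equation}
\label{eq:main}
\rho_{kl}(d-)-\epsilon\le X_{kl}\le\rho_{kl}(d)+\epsilon ,
\end{equation}
where $\rho_{kl}(d-)$ is the left limit. Hence $X_{kl}\to\rho_{kl}(d)$ in probability whenever $\rho_{kl}$ is continuous at $d$.
\item[(c)] The empirical distribution of $(h_e)_{e\in E_{kl}}$ converges weakly in probability to a law $\mu_{kl}$ on $[0,1]$. It satisfies $\mu_{kl}(\{0\})=\rho_{kl}(d)$ and $\sum_{k,l}m_{kl}\int h\,\mu_{kl}({\rm d}h)=\Phi(\rho(d))$.
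\end{itemize}
\end{theorem}

The theorem holds for any distribution of the weights. For a fixed distribution as in Lemma \ref{lem:basic}(c), it also shows that very accurate estimation reaches essentially no more edges than exact recovery. Indeed, at a continuity point, the fraction of $E_{kl}$ that is undisclosed but can be estimated with mean squared error $\epsilon$ is asymptotically at most $\mu_{kl}((0,J\epsilon])$, which tends to zero with $\epsilon$.

\begin{remark}
\label{rem:local}
The lower bound in (\ref{eq:main}) does not follow from the local structure, and the positivity of $Q$ cannot simply be dropped. Take $r=3$ and three equal communities, with $Q_{kk}=0$ and $Q_{kl}=1$ for $k\ne l$. The triangles around a typical edge form the same random tree as in the one-community model with parameter $d/3$. However, the vector that equals $1$, $1$ and $-2$ on the three types of edges lies in $\cZ(G)$. So no edge is disclosed, at any density.
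\end{remark}

For one community the formula can be solved. We write $\rho_1(d)$ for $\rho(d)$ in this case.

\begin{corollary}
\label{cor:one}
Let $z^*$ be the unique positive root of $z(1-e^{-z})=b\{1-(1+z)e^{-z}\}$, and let $d^*=z^*/(1-e^{-z^*})^{b-1}$. Then $\rho_1(d)=0$ for $d<d^*$. For $d\ge d^*$, $\rho_1(d)$ is the largest root of $a=1-\exp(-da^{b-1})$. It is continuous on $[d^*,\infty)$, and $\rho_1(d^*)=1-e^{-z^*}$.
\end{corollary}

For triangles, $d^*\approx2.754$ and $\rho_1(d^*)\approx0.883$. For four-node cliques, $d^*\approx5.984$ and $\rho_1(d^*)\approx0.997$. A jump occurs in every block model.

\begin{corollary}
\label{cor:jump}
We have $\rho_1(d\kappa_{\min})\le\rho_{kl}(d)\le\rho_1(d\kappa_{\max})$. Hence the threshold $d_c=\inf\{d:\rho(d)\ne0\}$ lies in $[d^*/\kappa_{\max},\,d^*/\kappa_{\min}]$. For every $d>d_c$,
\[
\max_{k,l}\rho_{kl}(d)\ge(d_c\kappa_{\max})^{-1/(b-2)}.
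\]
If $d_n\to\infty$, then $X_{kl}\to1$ in probability for all $k,l$.
\end{corollary}

Theorems 1 and 2 of \citet{guo2022} assume $p_n\ge c\sqrt{\log n/n}$, so the last statement applies in their range. At bounded $d_n$, different types of edges can be disclosed at different densities.

\begin{corollary}
\label{cor:two}
Let $r=3$, $K=2$, $\pi_1=\pi_2=1/2$, $Q_{11}=Q_{22}=1$ and $Q_{12}=q\le1/6$. The equation $qd\rho_1(d/2)=1$ has a unique root $d^{**}$, and $d^{**}>2d^*$. For $d\le d^{**}$,
\[
\rho_{11}(d)=\rho_{22}(d)=\rho_1(d/2),\qquad\rho_{12}(d)=0 .
\]
For $d>d^{**}$, we have $0<\rho_{12}(d)\le3\{qd\rho_1(d/2)-1\}$.
\end{corollary}

So about $88\%$ of the weights within communities are disclosed at once when $d$ passes $2d^*$. Almost all weights between communities stay hidden until $d^{**}$, where their disclosed fraction leaves zero continuously.

\subsection{Complete disclosure for the triangular motif}
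An edge in no triangle does not enter $W^M$. We now determine when all other edges are disclosed. Here $d_n=np_n^2$ and $\kappa_{\min}=\min_{k,l}\sum_j\pi_jQ_{kj}Q_{lj}$.

\begin{theorem}
\label{thm:all}
Consider the WSBM (\ref{eq:B}) with $r=3$, and fix $\epsilon\in(0,1/2)$.
\begin{itemize}
\item[(a)] If $\kappa_{\min}d_n\ge(\frac34+\epsilon)\log n$, then whp $L\succeq\frac12Q_{\min}^3\,{\rm diag}(L)$, and every edge lying in a triangle is disclosed.
\item[(b)] If $d_n\ge1$ and $\kappa_{\min}d_n\le(\frac34-\epsilon)\log n$, then whp some edge lying in a triangle is not disclosed.
\item[(c)] If $\kappa_{\min}d_n\ge(\frac32+\epsilon)\log n$, then whp Algorithm \ref{alg} returns the whole matrix $W$.
\end{itemize}
\end{theorem}

The inequality in (a) makes the recovery stable. An error of Euclidean norm $\delta$ in the nonzero entries of $y$ changes $\hat w$ by at most $2\delta/Q_{\min}^3$. Table \ref{tab} collects the results in the simplest case.

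\begin{table}[htb]
\centering
\caption{Disclosure for the triangular motif and one community.}
\label{tab}
\def\arraystretch{1.3}
\begin{tabular}{ll}
\hline
\textbf{Density}&\textbf{Weights determined by $W^M$ (whp)}\\
\hline
$np_n^2\to d<d^*\approx2.754$& a fraction $o(1)$\\
$np_n^2\to d>d^*$& a fraction $\rho_1(d)+o(1)$, where $\rho_1(d)>0.88$\\
$np_n^2\to\infty$& a fraction $1-o(1)$\\
$np_n^2\ge(\frac34+\epsilon)\log n$& all weights of edges in triangles\\
$np_n^2\ge(\frac32+\epsilon)\log n$& all weights\\
\hline
\end{tabular}
\end{table}

\section{Discussions}
\label{sec:discussion}
\paragraph{Methodology.} In the range of Theorem \ref{thm:all}(c), passing from $W$ to $W^M$ loses no information. Any difference between motif-based and edge-based clustering there comes from how the spectral algorithm treats its input. Below $d_c$ almost no weight is determined, but this is far weaker than differential privacy. For one community and $d<d^*$, Theorem \ref{thm:main}(c) shows that the average of $h_e$ tends to $1-d/b$. For triangles just below the threshold, a linear estimator therefore leaves only about $8\%$ of the variance of the weights unexplained.

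\paragraph{Theory.} Parts (a) and (c) of Theorem \ref{thm:main} extend the tree recursion of \citet{bls2011} and \citet{linial2016} to several types. They also use a monotone iteration modeled on \citet{bls2013} and the determinant bound of \citet{luck1994}. These tools show that a fraction $\rho_{kl}$ of the $h_e$ tend to zero. The new step is to show that they equal zero. The nearly determined edges have few degrees of freedom, so after some random edges are added, planting a further clique rarely removes one. It follows that the kernel satisfies the clique equations even on most $r$-sets that are \emph{not} cliques, wherever these equations make sense. On $r+2$ nodes, the full set of equations has only the zero solution \citep{gottlieb1966}. The use of absent equations is in the spirit of the shadow of \citet{linial2016} and the closure argument of \citet{peled2026}.

\paragraph{Extensions.} Our observer knows only that the weights are positive. One who knows that they are small integers may recover more. For such an observer our lower bounds on disclosure remain valid, but we claim no upper bounds.

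\section{Conclusion}
\label{sec:conclusion}
We determined how many edge weights the weighted motif adjacency matrix discloses, for all clique motifs and all block models with positive connection probabilities. The fraction is zero up to an explicit threshold, where it jumps. Three questions remain open. Theorem \ref{thm:main} does not describe the window around a jump. Below the threshold we prove only that the disclosed fraction vanishes, and the number of disclosed edges may well be bounded in probability. Finally, the last step of our argument uses the completeness of the motif, and other motifs may have kernel vectors like the one in Remark \ref{rem:local} even when $Q$ is positive.

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix
We write $p=p_n$. The letter $C$ denotes a constant that does not depend on $n$ and may change between lines.

\section{Proof of main results}
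\subsection*{Proof of Lemma \ref{lem:basic}}
Let $x=P\mathbf 1_e$, where $\mathbf 1_e$ is a coordinate vector. Then $x\in\cZ(G)$ and $x_e=\|x\|_2^2=h_e$. In particular, $h_e=0$ if and only if $\mathbf 1_e\perp\cZ(G)$.

(a) If $h_e>0$, then for small $t\ne0$ the weights $w+tx$ are positive, give the same $W^M$, and differ from $w$ at $e$. For the converse, note that $G^\circ$ is the union of the cliques of $G$ and has the same cliques as $G$. So $L$ is the direct sum of the matrix of $G^\circ$ and a zero block, on which $h_e=1$. On $G^\circ$ we have $L^+y=(I-P)w$, and the $e$th entry of this vector is $w_e$ when $h_e=0$. The same computation applies to every network with the given $W^M$.

(b) An estimator is constant on each line parallel to $x$, so it equals $w_e$ at no more than one point of the line. Fubini's theorem gives the claim.

(c) Let $\alpha$ be the mean weight. The estimator $\alpha\mathbf 1+L^+(y-\alpha L\mathbf 1)$ has error $P(w-\alpha\mathbf 1)$, whose $e$th entry has second moment $\sigma^2h_e$. For the lower bound we use the argument behind the van Trees inequality \citep{gill1995}. Assume $h_e>0$, and let $\Delta=w_e-\E(w_e\mid W^M,G)$ and $S=\sum_fx_f\varphi'(w_f)/\varphi(w_f)$. Then $\E S^2=Jh_e$. Along each line $w+tx$, the function $\Delta$ is affine with slope $h_e$. Since $\Delta$ and $\Delta S$ are integrable, integration by parts along these lines gives $\E(\Delta S)=-h_e$. By the Cauchy--Schwarz inequality, $\E\Delta^2\ge h_e/J$. \QED

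\subsection*{Proof of Theorem \ref{thm:main}}
Here $p\asymp n^{-2/(r+1)}$. Comparing exponents gives
\begin{equation}
\label{eq:balance}
n^{r-a}p^{\,b-\binom a2}\to0\quad(2<a<r),\qquad n^{2-a}p^{\,1-\binom a2}=O(1)\quad(2\le a\le r).
\end{equation}

We first define a random \emph{clique tree} $\mathbb T_{kl}$. It starts from a root edge of type $(k,l)$, at depth $0$. For every $\tau$ with $(\tau_1,\tau_2)=(k,l)$, attach to the root an independent Poisson number of \emph{child cliques}, with mean $d\,m(\tau)/m_{kl}$. Each has $r-2$ new nodes, in communities $\tau_3,\dots,\tau_r$. The new edges have depth $1$, and the construction is repeated independently on each of them. For $t\ge0$, consider the recursion
\begin{equation}
\label{eq:rec}
Y_e=\Big(1+\sum_{R\text{ child of }e}\frac1{t+S_R}\Big)^{-1},\qquad S_R=\sum_{f\in\binom R2\setminus\{e\}}Y_f ,
\end{equation}
with $1/0=\infty$. Its right side is continuous and nondecreasing in $t$ and in each $Y_f\in[0,1]$. Let $Y_j^+(t)$ and $Y^-_j(t)$ be the root values obtained by giving all edges of depth $j$ the value $1$ or $0$, respectively. As $j\to\infty$, the first decreases to a limit $Y(t)$ and the second increases to a limit $Y^-(t)$. Taken on all subtrees, both limits satisfy (\ref{eq:rec}). Exchanging two infima shows that $Y(t)\downarrow Y(0)$ as $t\downarrow0$.

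Let $\mu_{kl}$ be the law of $Y(0)$ on $\mathbb T_{kl}$, and \emph{define} $\rho_{kl}(d)=\mu_{kl}(\{0\})$. We use three lemmas, which are proved in Section \ref{sec:aux}.

\begin{lemma}[Tree recursion]
\label{lem:tree}
For $t>0$, $Y^-(t)=Y(t)$ almost surely. The matrix $\rho=\rho(d)$ is a fixed point, and $\sum_{k,l}m_{kl}\int h\,\mu_{kl}({\rm d}h)=\Phi(\rho)$. Every fixed point $a$ satisfies $\Phi(a)\le\Phi(\rho)$, and equality implies $a\le\rho$ entrywise.
\end{lemma}

Adding cliques to the tree can only decrease $Y(0)$. So $\rho$ is nondecreasing in $d$, and Lemma \ref{lem:tree} proves part (a).

Let $F$ be a fixed graph whose nodes have prescribed communities, placed on a set $V(F)\subset[n]$. We \emph{explore $G+F$ to depth $j$} as follows. The edges of $F$ have depth $0$. The children of an edge of depth $i<j$ are the cliques containing it, except its parent and those inside $V(F)$. Their other edges have depth $i+1$. The exploration is \emph{proper} if every child clique brings $r-2$ nodes not seen before.

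\begin{lemma}[Local structure]
\label{lem:local}
For fixed $F$ and $j$, the exploration is proper whp. Up to relabeling the nodes outside $V(F)$, its law converges in total variation to that of independent clique trees rooted at the edges of $F$ and cut at depth $j$.
\end{lemma}

For $0<t<1$, put $h_e(t)=[(I+L/t)^{-1}]_{ee}\ge h_e$ and $\eta(t)=\sqrt t+2/\log(1/t)$.

\begin{lemma}[Small eigenvalues]
\label{lem:small}
For any graph and $t,\delta\in(0,1)$, with $H=\{e:h_e<\delta\}$,
\[
\sum_e\{h_e(t)-h_e\}\le\eta(t)(\tr L+|E|),\qquad
\dim\{x|_H:x\in\cZ(G)\}\le\eta(\delta)(\tr L+|E|).
\]
\end{lemma}

In our model $\E(\tr L+|E|)=O(n^2p)$, because $\tr L$ is $b$ times the number of cliques. The rest of the proof has four steps.

\medskip\noindent\textbf{Step 1: The law of $h_e$.} For $t>0$,
\begin{equation}
\label{eq:var}
\frac1{h_e(t)}=\min_{x:\,x_e=1}\Big\{\sum_fx_f^2+\frac1t\sum_{\text{cliques }R}\Big(\sum_{f\in\binom R2}x_f\Big)^2\Big\}.
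\end{equation}
On a tree of cliques this minimization gives (\ref{eq:rec}), because the minimum of $t^{-1}(1+\sum_fx_f)^2+\sum_fx_f^2/Y_f$ is $1/(t+\sum_fY_f)$. Suppose that a graph contains a tree of cliques of depth $j$ rooted at $e$. Dropping all terms outside this tree from (\ref{eq:var}) gives $h_e(t)\le Y_j^+(t)$. Letting $t\downarrow0$, we get
\begin{equation}
\label{eq:upper}
h_e\le Y_j^+(0).
\end{equation}
Suppose also that the tree contains every clique through its edges of depth less than $j$. Restricting $x$ to be supported on those edges then gives $h_e(t)\ge Y_j^-(t)$.

Apply Lemma \ref{lem:local} with $F$ equal to one edge or to two disjoint edges. Whp $G$ has no edge inside $V(F)$, so the exploration omits no clique. By the two bounds above and Lemma \ref{lem:tree}, conditionally on $F\subseteq E$ the variables $(h_e(t))_{e\in F}$ converge in law to independent copies of $Y(t)$. The expected number of pairs of intersecting edges is $o(n^4p^2)$. Chebyshev's inequality now shows that the empirical distribution of $(h_e(t))_{e\in E_{kl}}$ converges weakly in probability to the law of $Y(t)$. Letting $t\downarrow0$ and using Lemma \ref{lem:small} proves part (c). Since $\{0\}$ is closed, the upper bound in (\ref{eq:main}) follows.

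Steps 2 and 3 prove that a given pair $e$ of type $(k,l)$ satisfies
\begin{equation}
\label{eq:goal}
\liminf_{n\to\infty}\P(e\text{ is disclosed in }G+e)\ge\rho_{kl}(d_0)\qquad\text{for every }d_0\in(0,d).
\end{equation}

\medskip\noindent\textbf{Step 2: A planted clique rarely adds a constraint.} Fix $d_0<d$ and $\delta\in(0,1)$. The constants below do not depend on $\delta$. Let $p_0=(d_0/d)^{1/(b-1)}p$, and let $G_0$ be the block model with matrix $p_0Q$. Put $H=\{f\in G_0:h_f(G_0)<\delta\}$. For a graph $G'\supseteq G_0$, define
\[
U(G')=\{x|_H:x\in\cZ(G')\}.
\]
This space decreases as $G'$ grows, and $\E\dim U(G_0)\le C\eta(\delta)n^2p$ by Lemma \ref{lem:small}. Call a set $A$ of pairs \emph{active} for $G'$ if $U(G'+A)\ne U(G')$.

Let $\Gamma_\xi$ be an independent Erd\H os--R\'enyi graph with edge probability $\xi$, and let $\xi_1=(p-p_0)Q_{\min}\asymp p$. For $\xi\le\xi_1$, the graph $G_0+\Gamma_\xi$ can be coupled to be a subgraph of $G$. Differentiating with respect to each edge probability gives
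\[
-\frac{\rm d}{{\rm d}\xi}\,\E\dim U(G_0+\Gamma_\xi)\ge\sum_{f\in\binom{[n]}2}\P(f\text{ is active for }G_0+\Gamma_\xi).
\]
Integrate over $[\xi_1/2,\xi_1]$. There is a deterministic $\xi$ in this interval such that $\Gamma=\Gamma_\xi$ and $G_1=G_0+\Gamma$ satisfy
\begin{equation}
\label{eq:pair}
\sum_f\P(f\text{ is active for }G_1)\le C\eta(\delta)n^2 .
\end{equation}
We claim that every $r$-set $R$ satisfies
\begin{equation}
\label{eq:clique}
\P\Big(\binom R2\text{ is active for }G_1\Big)\le C\sqrt{\eta(\delta)} .
\end{equation}
This probability depends only on the communities of the nodes of $R$, and each pattern of communities has a positive limiting frequency. So we may let $R$ be a uniformly random ordered $r$-tuple of distinct nodes, independent of $(G_0,\Gamma)$. List its pairs as $e_1,\dots,e_b$ in a fixed order of positions. If $\binom R2$ is active, then some $e_i$ is active for $G_1+\{e_1,\dots,e_{i-1}\}$. Adding given pairs to $\Gamma$ has the same effect on its law as conditioning on their presence. Hence the last event has probability
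\[
\E\big[\mathbf 1(e_i\text{ is active for }G_1)\,Z_i\big],\qquad Z_i=\xi^{1-i}\,\P(e_1,\dots,e_{i-1}\in\Gamma\mid\Gamma,e_i).
\]
Given $e_i$, two independent completions of the tuple share exactly $a$ nodes with probability $O(n^{2-a})$. They then share at most $\binom a2-1$ pairs other than $e_i$. By (\ref{eq:balance}),
\[
\E Z_i^2\le C\sum_{a=2}^rn^{2-a}\xi^{\,1-\binom a2}\le C .
\]
The Cauchy--Schwarz inequality and (\ref{eq:pair}) give (\ref{eq:clique}).

\medskip\noindent\textbf{Step 3: Exact zeros.} Call a pair $f$, which need not be an edge, \emph{anchored} if it lies in an $r$-set all of whose other pairs belong to $H$. Choose one such set $R_f$, and define the linear functional
\[
\ell_f(z)=-\sum_{f'\in\binom{R_f}2\setminus\{f\}}z_{f'},\qquad z\in\mathbb R^H .
\]
If $G'\supseteq G_0+f$, then $R_f$ is a clique of $G'$, and so
\begin{equation}
\label{eq:ell}
x_f=\ell_f(x|_H)\qquad\text{for all }x\in\cZ(G').
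\end{equation}

Let $S$ be a set of $r+2$ nodes that contains $e=uv$. Suppose that all pairs in $S$ are anchored, and that $\binom R2$ is inactive for $G_1$ for every $r$-set $R\subset S$. We show that $e$ is then disclosed in $G_1+e$. Fix $z\in U(G_1)$, and write $s(A)=\sum_{f\in\binom A2}\ell_f(z)$ for $A\subseteq S$. For an $r$-set $R\subset S$, inactivity gives $x\in\cZ(G_1+\binom R2)$ with $x|_H=z$. By (\ref{eq:ell}), $s(R)=\sum_{f\in\binom R2}x_f=0$. If $|A|>r$, summing over the $r$-subsets of $A$ counts each pair equally often, so $s(A)=0$ as well. Therefore
\[
\ell_e(z)=s(S)-s(S\setminus\{u\})-s(S\setminus\{v\})+s(S\setminus\{u,v\})=0 .
\]
Since $U(G_1+e)\subseteq U(G_1)$, (\ref{eq:ell}) shows that $x_e=0$ on $\cZ(G_1+e)$, as claimed.

It remains to find $S$. In this paragraph the trees and $\rho$ have parameter $d_0$, and we may assume $\rho_{kl}>0$. We first check that $\rho_{ll}>0$. Some $\tau=(k,l,\tau_3,\dots,\tau_r)$ contributes a positive term to $\Lambda_{kl}(\rho)$. Since $Q$ is positive, $(l,l,\tau_3,\dots,\tau_r)$ then contributes a positive term to $\Lambda_{ll}(\rho)$, and $\rho_{ll}>0$ follows.

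Fix an integer $M$. Choose disjoint $r$-sets $R_1,\dots,R_M$ in community $l$ that avoid $e$. Put $S_i=R_i\cup\{u,v\}$ and $F=\bigcup_i\binom{S_i}2$, and attach independent clique trees to the edges of $F$. The event that for some $i$ all pairs of $S_i$ have $Y(0)=0$ has probability
\[
\rho_{kl}\{1-(1-c)^M\},\qquad c=\rho_{kl}^{\,r}\,\rho_{ll}^{\binom{r+1}2}>0 .
\]
By (\ref{eq:rec}), a root with $Y(0)=0$ has a child clique whose other edges all have $Y(0)=0$. For large $j$, these edges have $Y_j^+(0)<\delta$ on their subtrees. Whenever this finite configuration occurs in the exploration of $G_0+F$, (\ref{eq:upper}) puts these edges in $H$, so the root is anchored. Apply Lemma \ref{lem:local} at depth $j+1$ and let $j\to\infty$. Together with (\ref{eq:clique}) and a union bound over the $r$-subsets of the $S_i$, this gives
\[
\liminf_{n\to\infty}\P(e\text{ is disclosed in }G_1+e)\ge\rho_{kl}\{1-(1-c)^M\}-CM\sqrt{\eta(\delta)} .
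\]
By monotonicity the same bound holds for $G+e$. Letting $\delta\to0$ and then $M\to\infty$ proves (\ref{eq:goal}).

\medskip\noindent\textbf{Step 4: Convergence in probability.} Let $X'$ be the number of disclosed edges in $E_{kl}$ divided by $\E|E_{kl}|$. It is at most $|E_{kl}|/\E|E_{kl}|$, which tends to $1$ in $L^2$. So Step 1 gives $\E(X'-\rho_{kl}(d))_+\to0$. By (\ref{eq:goal}), $\liminf\E X'\ge\rho_{kl}(d-)$. If $\rho_{kl}$ is continuous at $d$, these two facts imply that $X'$, and hence $X_{kl}$, tends to $\rho_{kl}(d)$ in probability.

For general $d$, take a continuity point $d'<d$. Couple $G$ to contain the block model with matrix $(d'/d)^{1/(b-1)}pQ$. By monotonicity, whp $X_{kl}\ge(d'/d)^{1/(b-1)}\rho_{kl}(d')-\epsilon/2$. Continuity points of a monotone function are dense, so we may take $d'$ close to $d$ and obtain (\ref{eq:main}). \QED

\subsection*{Proof of Corollary \ref{cor:one}}
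The nonzero fixed points are $a=1-e^{-z}$, where $z>0$ solves $D(z):=z/(1-e^{-z})^{b-1}=d$. At such a point,
\[
\Phi(a)-\Phi(0)=\psi(z):=(1+z)e^{-z}+z(1-e^{-z})/b-1 .
\]
Both $D'(z)$ and $\psi'(z)$ are positive multiples of $1-(b-1)z/(e^z-1)$, which increases from $2-b<0$ to $1$. So $D$ and $\psi$ first decrease and then increase to infinity, with the same turning point. Since $\psi(0)=0$, the function $\psi$ has a unique positive zero $z^*$, which lies beyond the turning point. A nonzero fixed point has $\Phi(a)\ge\Phi(0)$ if and only if $z\ge z^*$. On $[z^*,\infty)$, the function $D$ increases strictly and continuously from $d^*$ to infinity. Thus there is no such fixed point for $d<d^*$. For $d\ge d^*$ there is exactly one, and it is the largest. \QED

\subsection*{Proof of Corollary \ref{cor:jump}}
Ignoring types, $\mathbb T_{kl}$ can be coupled to contain a one-community tree with parameter $d\kappa_{\min}$, and to be contained in one with parameter $d\kappa_{\max}$. This gives the bounds on $\rho_{kl}$ and $d_c$. For $d>d_c$, put $\bar\rho=\max_{k,l}\rho_{kl}(d)>0$. From $\rho_{kl}\le\Lambda_{kl}(\rho)\le d\kappa_{\max}\bar\rho^{\,b-1}$ we get $\bar\rho\ge(d\kappa_{\max})^{-1/(b-2)}$. Since $\rho$ is nondecreasing, we may let $d\downarrow d_c$ on the right side. Finally, suppose $d_n\to\infty$. The probability in (\ref{eq:goal}) is nondecreasing in $p$, so its lower limit is at least $\rho_1(d_0\kappa_{\min})$ for every $d_0$. This tends to $1$ as $d_0\to\infty$, and Markov's inequality finishes the proof. \QED

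\subsection*{Proof of Corollary \ref{cor:two}}
For $b=3$ we have $\psi(2.14)<0<\psi(2.16)$, so $d^*<3$ and $\rho_1(d^*)>0.88$. Put $s=d/2$, $x_1=\rho_1(s)$ and $\theta=2sqx_1$. Then $\theta=0$ for $s<d^*$ and $\theta<1$ at $s=d^*$. From there $\theta$ increases strictly and continuously to infinity. This proves the claims about $d^{**}$.

By symmetry $\rho_{11}=\rho_{22}=:x$. With $y=\rho_{12}$, the fixed point equations read
\[
x=1-e^{-s(x^2+q^2y^2)},\qquad y=1-e^{-2sqxy}.
\]
Deleting from $\mathbb T_{11}$ the triangles that meet both communities shows that $x\ge x_1$.

Suppose $y>0$. Then $2sqx=-y^{-1}\log(1-y)\ge1+y/2$. Hence $s>3$ and $x_1^2\ge0.77$. Subtracting $x_1=1-e^{-sx_1^2}$ from the first equation gives
\[
x-x_1\le se^{-0.77s}\{2(x-x_1)+q^2y^2\}.
\]
For $s\ge3$ we have $s^2e^{-0.77s}\le1$, and so $x-x_1\le3q^2y^2/s$. Therefore $1+y/2\le\theta+6q^3y^2\le\theta+y/36$, which yields $y\le3(\theta-1)$.

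In particular, $y=0$ when $\theta\le1$. On multiples of the identity matrix, the fixed point equation is that of one community with parameter $s$. So is $\Phi$, up to a positive factor and an additive constant. Hence $x$ is a maximizer for the one-community problem, which gives $x\le x_1$ and so $x=x_1$.

Now let $\theta>1$. An edge of type $(1,2)$ has a Poisson number of child triangles with mean $2sq$. Each brings one edge within a community and one edge of type $(1,2)$. Keep the second edge if the first has $Y(0)=0$. The kept edges form a Galton--Watson process with mean $2sqx\ge\theta>1$. By (\ref{eq:rec}), $1/Y_e\ge1+1/Y_f$ for every kept child $f$ of $e$. So the root has $Y(0)=0$ when the process survives, and $y>0$. \QED

\subsection*{Proof of Theorem \ref{thm:all}}
Write $d=d_n$ and $\kappa=\kappa_{\min}$. We use the following result.

\begin{proposition}[Theorem 5.2 of \citealp{lei2015}]
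\label{prop:LR}
Let $A$ be the adjacency matrix of a graph on $n'$ nodes with independent edges. Suppose $n'\max_{i,j}\E A_{ij}\le d'$ and $d'\ge c_0\log n'$ for some $c_0>0$. For every $c_1>0$ there is $C=C(c_0,c_1)$ such that $\|A-\E A\|_2\le C\sqrt{d'}$ with probability at least $1-(n')^{-c_1}$.
\end{proposition}

(a) Give the triangle $R=\{u,v,z\}$ the coefficient $\omega_R=(Q_{g_ug_v}Q_{g_vg_z}Q_{g_ug_z})^{-1}\in[1,Q_{\min}^{-3}]$. The \emph{link} of $v$ is the graph induced on its neighbors. Let $A^v$ be its adjacency matrix with weights $A^v_{uz}=\omega_{\{u,v,z\}}$ on the edges, and let $D^v$ be the diagonal matrix of row sums. For $x\in\mathbb R^E$, put $x^v_u=x_{uv}$. Expanding the squares gives
\begin{equation}
\label{eq:garland}
\sum_R\omega_R\Big(\sum_{e\in\binom R2}x_e\Big)^2=\sum_v(x^v)^\top\Big(\frac12D^v+A^v\Big)x^v .
\end{equation}

Whp all degrees lie between $Q_{\min}np/2$ and $2np$. Condition on the neighbors of $v$. For $u\ne z$ we have $\E A^v_{uz}=p/(Q_{g_ug_v}Q_{g_zg_v})$. So $\E A^v$ is a positive semidefinite matrix of rank one minus a bounded diagonal matrix. Each of the $K^2$ blocks of $A^v-\E A^v$ is a bounded multiple of a block of the centered unweighted adjacency matrix of the link. Apply Proposition \ref{prop:LR} with $d'=2d$ and $c_1=4$. Since $np\ge\sqrt n$, a union bound shows that whp $A^v\succeq-C\sqrt d\,I$ for all $v$.

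Call an edge \emph{light} if it lies in at most $\gamma d$ triangles, where $\gamma>0$ is a small constant. We claim that whp there are no two light edges $vu,vu'$ such that $u$ and $u'$ are within distance two in the link of $v$. If $\kappa d\ge5\log n$, Chernoff's bound shows that whp no edge is light. Otherwise $p\to0$. Fix the three or four nodes of such a configuration. The number of other nodes adjacent to $v$ and to at least one of $u,u'$ is a sum of independent indicators, with mean at least $(2-o(1))\kappa d$. For small $\gamma$, it is at most $2\gamma d$ with probability at most $e^{-(2-\epsilon)\kappa d}$. The expected number of configurations is therefore at most
\[
(n^3p^3+n^4p^5)e^{-(2-\epsilon)\kappa d}\le2d^{5/2}\,n^{3/2-(2-\epsilon)(3/4+\epsilon)}\to0 .
\]

Fix $v$, and call a neighbor $u$ light if $vu$ is light, and heavy otherwise. In the link, light nodes are pairwise nonadjacent, and a heavy node has at most one light neighbor. For light $u$ and heavy $z$, use $2|x^v_ux^v_z|\le\frac14(x^v_u)^2+4(x^v_z)^2$. For large $n$ this gives
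\[
(x^v)^\top A^vx^v\ge-\frac14\sum_{u\text{ light}}D^v_{uu}(x^v_u)^2-(C\sqrt d+4Q_{\min}^{-3})\sum_{z\text{ heavy}}(x^v_z)^2\ge-\frac14(x^v)^\top D^vx^v,
\]
because $D^v_{zz}\ge\gamma d$ for heavy $z$. Also $D^v_{uu}\ge L_{ee}$ for $e=uv$. So (\ref{eq:garland}) yields $Q_{\min}^{-3}\,x^\top Lx\ge\frac12\sum_eL_{ee}x_e^2$. In particular, $\cZ(G)$ vanishes on every edge that lies in a triangle.

(b) Choose $k,l$ with $\kappa_{kl}=\kappa$. Call $(v,\{u,u'\})$ an \emph{ear} if $g_v=k$, $g_u=g_{u'}=l$, the three nodes form a triangle, and the \emph{special} edges $vu$ and $vu'$ lie in no other triangle. For an ear, $\mathbf 1_{vu}-\mathbf 1_{vu'}\in\cZ(G)$. So it suffices to show that the number $Z$ of ears is positive whp.

Put $\beta=\exp(-p^2\sum_jn_jQ_{kj}Q_{lj})=e^{-(1+o(1))\kappa d}$. Take $i\le4$ distinct pairs of type $(k,l)$ within a set of at most six nodes. An outside node of community $j$ is a common neighbor of at least one of these pairs with probability $ip^2Q_{kj}Q_{lj}+O(p^3)$. Since $np^3\to0$, the probability that there is no such node is $(1+o(1))\beta^i$. Hence $\E Z\asymp(np)^3\beta^2\ge n^{2\epsilon-o(1)}\to\infty$. Two ears on different triangles have four distinct special edges. Separating the pairs of ears that share zero, one, two and three nodes, we get
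\[
\E Z^2\le(1+o(1))(\E Z)^2+C(n^5p^6+n^4p^5)\beta^4+3\,\E Z=(1+o(1))(\E Z)^2 .
\]
Chebyshev's inequality gives $Z>0$ whp.

(c) The expected number of edges in no triangle is at most $n^{3/2}\sqrt d\,e^{-(1-o(1))\kappa d}\to0$. So whp $G^\circ=G$, and (a) applies. \QED

\section{Proof of auxiliary lemmas}
\label{sec:aux}
\subsection*{Proof of Lemma \ref{lem:tree}}
Let $\nu=(\nu_{kl})$ be a symmetric family of laws on $[0,1]$. Let $(T_t\nu)_{kl}$ be the law of the root value $Y_{kl}$ in (\ref{eq:rec}) when the edges of depth one have independent values with laws $\nu$. The map $T_t$ preserves the stochastic order $\le_{\rm st}$. Write $\mathcal M(\nu)=\sum_{k,l}m_{kl}\int h\,\nu_{kl}({\rm d}h)$ and
\[
\chi_t(y,s)=\frac{y}{t+s+y}\quad\text{if }t+s>0,\qquad\chi_t(y,s)=0\quad\text{otherwise}.
\]
The function $\chi_t$ is nondecreasing in $y$. Let $Y^{R}$ be the root value when the child $R$ is omitted. Then (\ref{eq:rec}) gives $(1-Y_{kl})\mathbf 1(Y_{kl}>0)=\sum_R\chi_t(Y^{R},S_R)$. The children form a Poisson process, so Mecke's formula yields
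\begin{equation}
\label{eq:mecke}
\sum_{k,l}m_{kl}\,\E\big[(1-Y_{kl})\mathbf 1(Y_{kl}>0)\big]=d\sum_\tau m(\tau)\,\E\chi_t(Y_{\tau_1\tau_2},\Sigma_\tau-V_{12}).
\end{equation}
Here the variables $V_{ij}\sim\nu_{\tau_i\tau_j}$, $1\le i<j\le r$, are independent of each other and of $Y_{\tau_1\tau_2}$, and $\Sigma_\tau$ is their sum. Note that $m(\tau)$ is invariant under permutations of $\tau$. If we replace $Y_{\tau_1\tau_2}$ by $V_{12}$ on the right side of (\ref{eq:mecke}) and average over the $b$ pairs, that side becomes
\begin{equation}
\label{eq:sym}
\begin{aligned}
&\frac db\sum_\tau m(\tau)\,\E\frac{\Sigma_\tau}{t+\Sigma_\tau}&&\text{if }t>0,\\
&\frac db\sum_\tau m(\tau)\,\P(\text{at least two }V_{ij}\text{ are positive})&&\text{if }t=0 .
\end{aligned}
\end{equation}

Let $t>0$. The laws of $Y^-(t)$ and of $Y(t)$ are fixed by $T_t$, and both variables are positive. So for each of them, $\sum m_{kl}\E(1-Y_{kl})$ equals the first line of (\ref{eq:sym}). One side of this identity decreases in the stochastic order and the other increases. Since $Y^-(t)\le Y(t)$, their means agree, and they are equal almost surely.

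Now let $t=0$, and put $a_{kl}=\nu_{kl}(\{0\})$. The atom of $(T_0\nu)_{kl}$ at zero is $1-e^{-\Lambda_{kl}(a)}$. Since $T_0\mu=\mu$, the matrix $\rho$ is a fixed point. Subtracting the probabilities that no $V_{ij}$ or exactly one $V_{ij}$ is positive shows that the second line of (\ref{eq:sym}) equals
\[
\frac db\sum_\tau m(\tau)-\sum_{k,l}m_{kl}\Lambda_{kl}(a)\Big(\frac{a_{kl}}b+1-a_{kl}\Big)=\sum_{k,l}m_{kl}(1-a_{kl})-\Phi(a).
\]
If $a$ is a fixed point, the left side of (\ref{eq:mecke}) is $\sum m_{kl}(1-a_{kl})-\mathcal M(T_0\nu)$. In that case the monotonicity of $\chi_0$ gives
\begin{equation}
\label{eq:ineq}
T_0\nu\le_{\rm st}\nu\quad\Longrightarrow\quad\mathcal M(T_0\nu)\ge\Phi(a),
\end{equation}
with equality if $T_0\nu=\nu$. In particular, $\mathcal M(\mu)=\Phi(\rho)$.

Finally, let $a$ be any fixed point. Put $\nu^0_{kl}=a_{kl}\delta_0+(1-a_{kl})\delta_1$, where $\delta_0$ and $\delta_1$ are point masses, and let $\nu^j=T_0^j\nu^0$. Every $\nu^j$ has atoms $a$ at zero. So $\nu^1\le_{\rm st}\nu^0$, and the sequence decreases to a weak limit $\nu^\infty$ whose atoms at zero are at least $a$. Since $\nu^j$ is dominated by the law of $Y_j^+(0)$, we have $\nu^\infty\le_{\rm st}\mu$. By (\ref{eq:ineq}),
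\[
\Phi(a)\le\mathcal M(\nu^\infty)\le\mathcal M(\mu)=\Phi(\rho).
\]
Equality forces $\nu^\infty=\mu$, and hence $\rho\ge a$. \QED

\subsection*{Proof of Lemma \ref{lem:local}}
Fix a possible value $\mathcal T$ of the limiting object. It is a finite graph with community labels, obtained from $F$ by successively attaching $s$ cliques along edges. Call its edges of depth less than $j$ \emph{interior}, and let $\lambda$ be the sum of $d\kappa_{kl}$ over their types. Let ${\rm aut}(\mathcal T)$ count its automorphisms that preserve communities and fix $V(F)$ pointwise. Multiplying the Poisson probabilities shows that the limiting object is isomorphic to $\mathcal T$ with probability
\begin{equation}
\label{eq:treeprob}
\frac{\{(r-2)!\,d\}^s}{{\rm aut}(\mathcal T)}\prod_{v\in\mathcal T,\ v\notin V(F)}\pi_{g_v}\prod_{uv\in\mathcal T,\ uv\notin F}Q_{g_ug_v}\ \cdot\ e^{-\lambda}.
\end{equation}
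The exploration is proper and returns a given copy of $\mathcal T$ in $[n]$ if and only if two conditions hold. First, the edges of the copy outside $F$ belong to $G$. Second, no further $r$-set that contains an interior edge and is not inside $V(F)$ is a clique of $G+F$. These events are disjoint for different copies. The expected number of copies satisfying the first condition tends to (\ref{eq:treeprob}) without the factor $e^{-\lambda}$. We show that, given the first condition, the second has probability $e^{-\lambda}+o(1)$. This suffices, because the probabilities (\ref{eq:treeprob}) sum to one.

Consider further $r$-sets with exactly $a$ nodes in the copy. For $2<a<r$, the expected number that are cliques is $o(1)$ by (\ref{eq:balance}). For $a=r$ there are boundedly many sets. Every clique of $\mathcal T$ that is not inside $V(F)$ is one of the attached cliques, as one sees from its most recently added node. So each further set needs an extra edge, which has probability $O(p)$.

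For $a=2$, let $A_i$ be the event that the $i$th set is a clique. Then $\sum_i\P(A_i)\to\lambda$ and $\max_i\P(A_i)\to0$. The inequalities of Harris and Janson \citep[Section 2.2]{jlr2000} state that
\[
\prod_i\{1-\P(A_i)\}\le\P(\text{no }A_i\text{ occurs})\le\exp\Big\{-\sum_i\P(A_i)+\Delta\Big\}.
\]
Here $\Delta$ is the sum of $\P(A_i\cap A_{i'})$ over distinct sets that require a common edge outside the copy. Two such sets share $a'-2\ge1$ nodes outside the copy. Given the first set, the second has $r-a'$ other outside nodes and needs at least $b-\binom{a'}2$ more edges. If $a'=r$, it needs at least one more edge. So $\Delta\to0$ by (\ref{eq:balance}), and both bounds tend to $e^{-\lambda}$. \QED

\subsection*{Proof of Lemma \ref{lem:small}}
We use the observation of \citet{luck1994}. Let $M$ be a positive semidefinite integer matrix. The product of its positive eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial, so it is at least $1$. Taking logarithms and using $\log\lambda\le\lambda$, we obtain for $\theta\in(0,1)$
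\begin{equation}
\label{eq:luck}
\#\{\text{eigenvalues of }M\text{ in }(0,\theta]\}\le\frac{\tr M}{\log(1/\theta)} .
\end{equation}
The sum $\sum_e\{h_e(t)-h_e\}$ equals $\sum t/(t+\lambda)$, taken over the positive eigenvalues of $L$. Those above $\sqrt t$ contribute at most $\sqrt t\,|E|$, and (\ref{eq:luck}) bounds the number of the others. This proves the first inequality.

For the second, let $M=L+I_H$, where $I_H$ is the diagonal indicator matrix of $H$. Then $\ker M=\{x\in\cZ(G):x|_H=0\}$. So the dimension $u$ to be bounded is that of the orthogonal complement of $\ker M$ in $\cZ(G)$. The compression of $M$ to this complement has trace $\tr(PMP)=\sum_{e\in H}h_e\le\delta|E|$. By Ky Fan's minimum principle on $(\ker M)^\perp$, the $u$ smallest positive eigenvalues of $M$ sum to at most $\delta|E|$. At most $\sqrt\delta\,|E|$ of them exceed $\sqrt\delta$. By (\ref{eq:luck}), there are at most $2(\tr L+|E|)/\log(1/\delta)$ others. \QED

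\end{document}
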